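\documentclass{llncs}
\usepackage{amsfonts,amsmath}
\usepackage{fullpage}
\newcommand{\wid}{\operatorname{wd}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Search}{\textnormal{\textsc{Search}}}

\title{Two-Agent Scheduling with Agreeable Weights:\\ An Elementary Proof of Fixed-Parameter Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Two agents share a single machine, and each has an upper bound on the total weighted completion time of its own jobs. Hermelin, Kubitza, Shabtay, Talmon and Woeginger showed that deciding whether both bounds can be met is fixed-parameter tractable in the number $k$ of jobs of the second agent, provided that the $n$ jobs of the first agent have unit weights or unit processing times. Their proofs rest on Lenstra's theorem on mixed integer programming. We give one short, self-contained proof of both results. It assumes only that the weights of the first agent are agreeable, meaning that a shorter job never has a smaller weight. The algorithm is a single recursion whose only subroutines are sorting and Gaussian elimination. It runs in $2^{O(k^3)}\,n\,L^{O(1)}$ time, where $L$ bounds the binary length of $n$, $k$ and each input number.
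\end{abstract}

\section{Introduction}

In two-agent scheduling, two sets of jobs compete for a machine, and each set is judged by its own criterion. A schedule that is good for one agent delays the other, and this tension makes the problem NP-hard even for criteria that a single agent can optimize by sorting. It is then natural to ask what happens when one agent has only a few jobs.

Hermelin, Kubitza, Shabtay, Talmon and Woeginger~\cite{HKSTW} studied this question, taking the number $k$ of jobs of agent~2 as the parameter. Their central positive result~\cite[Theorem~2]{HKSTW} is that
\[
1 \,\big\vert\, \textstyle\sum C_j^{(1)} \le A_1,\ \sum w_j^{(2)}C_j^{(2)} \le A_2 \,\big\vert
\]
is fixed-parameter tractable. A companion result~\cite[Theorem~3]{HKSTW} gives the same conclusion when agent~1 has arbitrary weights and unit processing times. Each proof builds a mixed integer linear program with $k$ integer and about $nk$ continuous variables, and passes it to Lenstra's algorithm~\cite{Lenstra}. Most of the difficulty lies in that last step, which involves polynomial-time linear programming, a rounding procedure for convex bodies, and lattice basis reduction. The purpose of this paper is to prove both theorems without any of these tools.

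\subsection{Our contribution}

We prove fixed-parameter tractability whenever the weights of agent~1 are agreeable (Theorem~\ref{thm:main}). The jobs of agent~2 are unrestricted, and all numbers are encoded in binary. The two theorems above are special cases (Corollary~\ref{cor:main}). The proof has three parts.
\begin{enumerate}
\item Once the order of the jobs of agent~2 is fixed, a schedule is an integer point of $[0,n]^k$. An infeasible point is separated from all feasible ones by an explicit linear inequality. No auxiliary variables are needed (Section~\ref{sec:points}).
\item If a central slice of a polytope is thin in some integer direction, then one division with rounding gives an integer direction in which the whole polytope has roughly half its previous width, or less. This is the only geometric fact we use, and its proof is one paragraph (Section~\ref{sec:lift}).
\item A recursion repeats this step until the width is small, and then searches the few remaining slices. The thin directions of the slices come from the recursion itself (Section~\ref{sec:alg}).
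\end{enumerate}
No result on integer programming, linear programming algorithms or lattices is invoked. The gain is in simplicity; we do not improve the dependence of the running time on $k$.

\subsection{Related work}

Two-agent scheduling goes back to Baker and Smith~\cite{BakerSmith} and Agnetis \emph{et al.}~\cite{Agnetis}. Some restriction on agent~1 is necessary for our result unless $\mathrm{P}=\mathrm{NP}$, since with arbitrary weights and processing times the problem is NP-complete for $k=1$~\cite[Theorem~1]{HKSTW}. From~\cite{HKSTW} we keep the opening moves: sort the jobs of agent~1, try every order for agent~2, and record the positions of its jobs. We know of no earlier proof of the two theorems that avoids a general theorem on integer programming.

Branching along a thin integer direction is Lenstra's idea~\cite{Lenstra}. The work closest to our recursion is the generalized basis reduction of Lov\'asz and Scarf~\cite{LovaszScarf}, which already dispenses with ellipsoidal approximations. Our update $c\leftarrow c'-ac$ is a form of their reduce-and-swap step, which descends from the algorithms of Gauss and of Lenstra, Lenstra and Lov\'asz~\cite{LLL}. Their method maintains a lattice basis and evaluates distance functions by convex programming. We keep one vector per recursive call, and never construct a basis of a lattice or a change of coordinates. We also generate so few inequalities that widths can be found by listing vertices.

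Adding tangent inequalities on demand is the outer approximation technique of Kelley~\cite{Kelley} and of Duran and Grossmann~\cite{DuranGrossmann}. It is known that separation at integer points suffices for convex integer feasibility in few variables; see~\cite[Theorem~3.5]{AriHildebrand} and the references there, where the argument uses ellipsoids. The algorithm of Oertel, Wagner and Weismantel~\cite{OWW} for convex integer minimization calls Lenstra's algorithm as a subroutine. The algorithms of Kannan~\cite{Kannan} and, recently, Luo~\cite{Luo} depend on the dimension much more mildly than ours, at the price of considerably longer proofs.

\section{Preliminaries}

\subsection{Scheduling notation and problem definitions}

Agent~1 has $n\ge2$ jobs, with processing times $p_1,\dots,p_n$ and weights $w_1,\dots,w_n$. Agent~2 has $k\ge1$ jobs, with processing times $q_1,\dots,q_k$ and weights $v_1,\dots,v_k$. All of these are positive integers. The jobs are available at time $0$ and run without preemption on one machine. The \emph{cost} of an agent is the weighted sum of the completion times of its jobs. Given integers $A_1$ and $A_2$, a schedule is \emph{feasible} if the cost of agent~$i$ is at most $A_i$ for $i=1,2$. In three-field notation, the problem of deciding whether such a schedule exists is
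\[
1 \,\big\vert\, \textstyle\sum w_j^{(1)}C_j^{(1)} \le A_1,\ \sum w_j^{(2)}C_j^{(2)} \le A_2 \,\big\vert .
\]
Removing idle time raises neither cost, so we regard a schedule as a sequence of the jobs.

We assume throughout that the weights of agent~1 are \emph{agreeable}, that is, $p_i<p_h$ implies $w_i\ge w_h$. After sorting, we then have
\begin{equation}\label{eq:sorted}
p_1\le\dots\le p_n \qquad\text{and}\qquad w_1\ge\dots\ge w_n .
\end{equation}
Let $L$ be the largest binary length among $n$, $k$ and the input numbers. The problem is \emph{fixed-parameter tractable} (FPT) in $k$ if it can be solved in time $f(k)\,(nL)^{O(1)}$ for a computable function $f$. Logarithms are to base~$2$.

\subsection{Basic geometric concepts}

For a polytope $K\subseteq\R^k$ and a vector $c$, let $c(K)$ be the interval $\{c\cdot x: x\in K\}$. Its length $\wid(c,K)$ is the \emph{width} of $K$ along $c$; the empty polytope has width $0$. Note that $\wid(c+c',K)\le\wid(c,K)+\wid(c',K)$.

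A \emph{flat} is a nonempty affine subspace of $\R^k$. A vector $c\in\Z^k$ \emph{splits} a flat $F$ if there is no integer $t$ such that $c\cdot x=t$ for all $x\in F$. Three facts follow directly from this definition:
\begin{itemize}
\item Unless $F$ is a single integer point, some coordinate unit vector splits $F$.
\item A vector that splits a flat contained in $F$ also splits $F$.
\item If $c$ splits $F$ and $t\in\Z$, then the \emph{slice} $F\cap\{c\cdot x=t\}$ is empty or has dimension $\dim F-1$.
\end{itemize}

\section{Weighted Sum of Completion Times}

\subsection{Schedules as integer points}\label{sec:points}

We begin with the usual interchange argument.

\begin{lemma}\label{lem:order}
If a feasible schedule exists, then there is one that runs the jobs of agent~1 in the order $1,\dots,n$.
\end{lemma}

\begin{proof}
Suppose that jobs $h>i$ are consecutive among the jobs of agent~1 and have completion times $C_h<C_i$. Exchange them. Since $p_i\le p_h$, no other job is delayed, job $i$ now ends by time $C_h$, and job $h$ ends at time $C_i$. The cost of agent~1 changes by at most $(w_i-w_h)(C_h-C_i)\le0$. Each such exchange removes an inversion, so the process ends with the required order. \qed
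\end{proof}

We try all $k!$ orders of the jobs of agent~2. Fix one, and number these jobs accordingly. A schedule is now given by the numbers $x_j$ of jobs of agent~1 that precede job $j$ of agent~2, that is, by an integer point of
\[
\Delta=\{x\in\R^k: 0\le x_1\le\dots\le x_k\le n\}.
\]
For $s\in\{0,\dots,n\}$, put $P(s)=\sum_{i\le s}p_i$ and $T(s)=\sum_{i>s}w_i$. Job $j$ of agent~2 waits for work $P(x_j)$ of agent~1, and it delays jobs of agent~1 of total weight $T(x_j)$. The two costs are therefore
\[
f_1(x)=B_1+\sum_{j=1}^k q_j\,T(x_j)
\qquad\text{and}\qquad
f_2(x)=B_2+\sum_{j=1}^k v_j\,P(x_j),
\]
where $B_1=\sum_i w_iP(i)$ and $B_2=\sum_j v_j(q_1+\dots+q_j)$. We tabulate $P$, $T$ and $B_1$ once, in advance. It remains to decide whether the following set is empty:
\[
S=\{x\in\Delta\cap\Z^k: f_1(x)\le A_1,\ f_2(x)\le A_2\}.
\]

\begin{lemma}\label{lem:cut}
Given $z\in\Delta\cap\Z^k$, with $O(k)$ arithmetic operations we can either confirm that $z\in S$, or find a linear inequality that holds on $S$ and fails at $z$. Its coefficients are integers of $O(L)$ bits.
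\end{lemma}

\begin{proof}
Put $p_0=w_{n+1}=0$. By~\eqref{eq:sorted}, the increments of both $P$ and $T$ are non-decreasing. Hence, for all $r,s\in\{0,\dots,n\}$,
\[
T(s)\ge T(r)-w_{r+1}(s-r)\qquad\text{and}\qquad P(s)\ge P(r)+p_r(s-r).
\]
Taking $r=z_j$ and $s=x_j$, we see that every $x\in S$ satisfies
\[
f_1(z)-\sum_{j=1}^k q_j\,w_{z_j+1}\,(x_j-z_j)\le A_1
\qquad\text{and}\qquad
f_2(z)+\sum_{j=1}^k v_j\,p_{z_j}\,(x_j-z_j)\le A_2 .
\]
If $z\notin S$, then one of these two inequalities fails at $x=z$. \qed
\end{proof}

\subsection{Lifting a thin direction from a slice}\label{sec:lift}

Suppose that a polytope is wide along $c$, while a central slice of it is thin along $c'$. By convexity, the whole polytope is then thin along $c'-\alpha c$ for a suitable real $\alpha$. Rounding $\alpha$ to an integer costs only half the width along $c$.

\begin{lemma}\label{lem:lift}
Let $K$ be a polytope and let $c,c'$ be vectors with $\wid(c,K)>0$. Let $t$ lie in the middle third of $c(K)$, and put $K_t=K\cap\{c\cdot x=t\}$. Let $x^-$ and $x^+$ minimize and maximize $c\cdot x$ on $K$, and let $a$ be an integer nearest to
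\[
\alpha=\frac{c'\cdot(x^+-x^-)}{\wid(c,K)} .
\]
Then $\wid(c'-ac,K)\le 3\wid(c',K_t)+\frac12\wid(c,K)$.
\end{lemma}

\begin{proof}
The affine function $g(x)=(c'-\alpha c)\cdot(x-x^-)$ vanishes at both $x^-$ and $x^+$. The interval $I=g(K_t)$ has length $\wid(c',K_t)$, because $c\cdot x$ is constant on $K_t$. It contains $0$, because the segment from $x^-$ to $x^+$ meets $K_t$. Now take $x\in K$, say with $c\cdot x\ge t$; in the other case use $x^+$ in place of $x^-$. The segment from $x^-$ to $x$ meets $K_t$ in a point $y=x^-+\lambda(x-x^-)$ with $\lambda\ge\frac13$, and $g(y)=\lambda g(x)$. So $g(x)/3$ lies between $0$ and $g(y)$, and hence in $I$. This shows that $\wid(c'-\alpha c,K)\le3\wid(c',K_t)$. The lemma follows, since $c'-ac=(c'-\alpha c)+(\alpha-a)c$ and $|\alpha-a|\le\frac12$. \qed
\end{proof}

\subsection{An FPT algorithm for agreeable weights}\label{sec:alg}

The algorithm keeps one global polytope $Q$, stored as a list of inequalities. Initially $Q=\Delta$. The only change ever made to $Q$ is the addition of an inequality from Lemma~\ref{lem:cut}. Thus $Q$ can only shrink, and $S\subseteq Q\subseteq\Delta$ at all times. We run the following procedure on $F=\R^k$.

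\medskip
\noindent\textbf{Procedure} $\Search(F)$, for a flat $F$ of dimension $d$ that meets $\Delta$.
\begin{enumerate}
\item If $F$ is a single integer point $z$, apply Lemma~\ref{lem:cut}. If $z\in S$, output $z$ and stop the whole algorithm. Otherwise add the resulting inequality to $Q$ and return without a value.
\item Let $c$ be a coordinate unit vector that splits $F$.
\item While $\wid(c,Q\cap F)>12^d$, do the following.
\begin{enumerate}
\item Set $W\leftarrow\wid(c,Q\cap F)$, and let $t$ be an integer nearest to the midpoint of $c(Q\cap F)$.
\item Set $c'\leftarrow\Search(F\cap\{c\cdot x=t\})$. This call may shrink $Q$.
\item If $\wid(c,Q\cap F)$ still exceeds $\frac78W$, set $c\leftarrow c'-ac$, with $a$ as in Lemma~\ref{lem:lift} for $K=Q\cap F$.
\end{enumerate}
\item List the integers $t$ in $c(Q\cap F)$, and run $\Search(F\cap\{c\cdot x=t\})$ for each of them. Return $c$.
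\end{enumerate}

\begin{lemma}\label{lem:correct}
The procedure is well defined and terminates, and each call runs its loop at most $6\log n$ times. When $\Search(F)$ returns,
\begin{enumerate}
\item[(i)] $Q\cap F$ contains no integer point; and
\item[(ii)] unless $F$ is a single integer point, the returned vector $c$ splits $F$, and $\wid(c,Q\cap F)\le12^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on $d$. The claims are clear if the call ends in step~1. Otherwise step~2 finds a vector $c$ that splits $F$, and we check below that the loop preserves this property. Every $t$ used in a recursive call is an integer in $c(\Delta\cap F)$. Hence the slice passed to that call meets $\Delta$ and has dimension $d-1$, and the induction hypothesis applies to it. In particular, no recursive call occurs when $d=0$.

Consider one round of the loop, so that $d\ge1$ and $W>12^d\ge12$. We claim that the round ends with $\wid(c,Q\cap F)\le\frac78W$. This is immediate if the test in step~3(c) fails. If the test succeeds, then each endpoint of $c(Q\cap F)$ moved inwards by less than $W/8$ during step~3(b). So $t$ still lies in this interval, at distance at least
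\[
\frac W2-\frac12-\frac W8\ \ge\ \frac W3
\]
from both endpoints. It is thus in the middle third. In particular, the slice $F'=F\cap\{c\cdot x=t\}$ still meets $Q$, so by~(i) it is not a single integer point. By~(ii), the vector $c'$ is defined, splits $F'$, and has $\wid(c',Q\cap F')\le12^{d-1}$. Lemma~\ref{lem:lift} now gives
\[
\wid(c'-ac,Q\cap F)\ \le\ 3\cdot12^{d-1}+\frac W2\ <\ \frac34W,
\]
which proves the claim. On $F'$, the functions $(c'-ac)\cdot x$ and $c'\cdot x$ differ by the integer constant $at$. Hence $c'-ac$ splits $F'$, and therefore it splits $F$.

The width is at most $n$ after step~2, so the loop ends within $\log_{8/7}n\le6\log n$ rounds. This gives~(ii), as step~4 can only shrink $Q$. Finally, every integer point of $Q\cap F$ lies in one of the slices searched in step~4, so~(i) follows by induction. \qed
\end{proof}

Thus $\Search(\R^k)$ either outputs a point of $S$, or returns with no integer point left in $Q$. In the second case $S$ is empty. It remains to bound the running time.

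\begin{lemma}\label{lem:time}
Put $b=6\log n+12^k+1$. Then $\Search(\R^k)$ runs in $b^{O(k^2)}L^{O(1)}$ time.
\end{lemma}

\begin{proof}
Each call makes at most $b$ recursive calls, and the depth is at most $k$. So there are at most $2b^k$ calls in all, and $Q$ never has more than $m=2b^k+k+1$ inequalities.

Next we bound the numbers. Let $\|\cdot\|$ be the $\ell_1$-norm. We claim that $n\|c\|\le n^{b^d}$ throughout any call of dimension $d$. In step~3(c), the numerator of $\alpha$ is at most $n\|c'\|$ in absolute value, and its denominator exceeds $\frac78\cdot12>10$. As $c$ and $c'$ are nonzero integer vectors and $n\ge2$,
\[
\|c'-ac\|\ \le\ \|c'\|+\Bigl(\frac{n\|c'\|}{10}+\frac12\Bigr)\|c\|\ \le\ n\|c'\|\,\|c\| .
\]
So $n\|c\|$ starts at $n$ and, by induction on $d$, grows at most $b-1$ times by a factor of at most $n^{b^{d-1}}$. This proves the claim. Since $|t|\le n\|c\|$, every flat $F$ is given by $k-d$ equations with integer coefficients of $O(b^{k+1})$ bits.

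Gaussian elimination on these equations handles the tests in steps~1 and~2. To find $c(Q\cap F)$ and the points $x^-$ and $x^+$, we list the vertices of $Q\cap F$. Each vertex is the unique solution of the equations of $F$ together with $d$ inequalities of $Q$ taken with equality. We solve all of these at most $m^k$ systems by Gaussian elimination, and keep the unique solutions that lie in $Q$. Each system takes time polynomial in $b^k$ and $L$, and each call needs $O(b)$ such lists. \qed
\end{proof}

We now put the pieces together. Sorting and tabulating take $nL^{O(1)}$ time. By Lemmas~\ref{lem:order} and~\ref{lem:correct}, one run of $\Search$ for each of the $k!$ orders decides the instance, and finds a feasible schedule if there is one. By Lemma~\ref{lem:time}, these runs take $k!\,b^{O(k^2)}L^{O(1)}$ time. We have $b\le8\cdot12^k\log n$, and the exponential series gives $(\ln n)^h\le h!\,n$ for every integer $h\ge0$. Taking $h=O(k^2)$ yields $k!\,b^{O(k^2)}\le2^{O(k^3)}n$. We have proved the following.

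\begin{theorem}\label{thm:main}
If the weights of agent~1 are agreeable, then
$1 \,\big\vert\, \sum w_j^{(1)}C_j^{(1)} \le A_1,\ \sum w_j^{(2)}C_j^{(2)} \le A_2 \,\big\vert$
can be solved deterministically in $2^{O(k^3)}\,n\,L^{O(1)}$ time.
\end{theorem}

The weights of agent~1 are agreeable if they are all equal, and also if its processing times are all equal. This gives Theorems~2 and~3 of~\cite{HKSTW}.

\begin{corollary}\label{cor:main}
Both of the following problems are FPT in $k$:
\begin{gather*}
1 \,\big\vert\, \textstyle\sum C_j^{(1)} \le A_1,\ \sum w_j^{(2)}C_j^{(2)} \le A_2 \,\big\vert ,\\
1 \,\big\vert\, p_j^{(1)}=1,\ \textstyle\sum w_j^{(1)}C_j^{(1)} \le A_1,\ \sum w_j^{(2)}C_j^{(2)} \le A_2 \,\big\vert .
\end{gather*}
\end{corollary}

\section{Conclusions and Open Problems}

When the weights of agent~1 are agreeable, fixed-parameter tractability follows from an interchange argument, the convexity of two partial sums, and one lemma on slices. Hermelin \emph{et al.}~\cite{HKSTW} asked for purely combinatorial algorithms for the two problems of Corollary~\ref{cor:main}. Our algorithm calls no integer or linear programming solver, but it is still a geometric search for an integer point, so it answers their question only in part.

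Some integer programming is inherent in these problems. Let $p_i=w_i=1$ for all $i$, and let $v_j=q_j$ for all $j$. The two costs are then $D_1-\sum_j q_jx_j$ and $D_2+\sum_j q_jx_j$, where $D_1$ and $D_2$ do not depend on the order of the jobs of agent~2. With $A_1=D_1-B$ and $A_2=D_2+B$, a feasible schedule exists exactly when $\sum_j q_jx_j=B$ has a solution in $\{0,\dots,n\}^k$. Any algorithm for either problem must therefore solve bounded subset sum with $k$ variables.

We close with two questions about the agreeable case.
\begin{enumerate}
\item The programs of~\cite{HKSTW}, combined with the algorithm of Luo~\cite{Luo}, solve the two problems of Corollary~\ref{cor:main} in $k^{O(k)}(nL)^{O(1)}$ time. Does an argument as elementary as ours achieve this bound?
\item Can the enumeration of the $k!$ orders be avoided, so as to obtain a running time of $2^{O(k)}(nL)^{O(1)}$?
\end{enumerate}

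\end{document}
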